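# Reshuffled Replay Cannot Replace Memory in Neural Contextual Bandit Online Learning

Claude

*Autonomous unpublished manuscript*

Abstract— **A reward network is usually trained for many epochs, with the stored data reshuffled before each one. Existing memory lower bounds for learners that can hold several examples require every pass to use the same order, so they do not apply. We remove this requirement for all problems at once. For every data set and every learner with $S$ bits of memory, $q$ reshuffled epochs can be simulated, with the same memory and nearly the same output distribution, by $\tilde O(q^2S^2)$ scans of data shuffled only once. The quadratic dependence on $S$ is optimal, up to logarithms, among simulations that only reorder the data. As a consequence, learning $n$-bit parities with bias $\varepsilon$ from reshuffled epochs requires $q^2S^3=\Omega(n^2/\varepsilon^2)$, unless the number of samples, $q$ or $S$ is exponential in $n$. In a two-armed contextual bandit whose reward is a small ReLU network, the regret of such a learner is $\Omega(Tn/(qS^{3/2}))$ up to exponentially long horizons.**

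## I. Introduction

Neural contextual bandit algorithms alternate between collecting data and refitting a reward network. Lee et al. [1] applied this scheme to robotic grasping and proved a no-regret property, assuming that the error of the network decays as data accumulate. In practice they train by stochastic gradient descent, and they keep a small core set of pretraining examples because replaying all of them is expensive. Two resources are therefore left out of the analysis: the memory that holds the weights and the core set, and the number of times the data are replayed.

Can a learner with modest memory approach zero regret by replaying its data a modest number of times? Memory lower bounds for learning [2]–[8] suggest that it cannot. However, they assume either a single pass or repeated passes in one fixed order. The multi-pass proofs cut the data at some position and use the fact that little information crosses the cut.

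Standard training draws a new order for every epoch. Any two fixed halves of the data then alternate about every second example, and the cut argument gives nothing. Nor is it easy to prove a bound for all orders. That is a problem about oblivious branching programs, where the known techniques stop at polylogarithmically many reads per symbol [12].

In this paper, we show that the randomness of the orders can be used against the learner. We split the once-shuffled data into random blocks, and read each block in its stored order from a random starting point. We prove that no learner with $S$ bits can tell this from a fresh shuffle when the number of blocks is well above $S^2$. Hence every polynomial pass–memory lower bound for one random order gives a polynomial lower bound for reshuffled epochs, whatever the task, architecture or optimizer. We then apply the simulation to noisy parities and to contextual bandits.

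## II. Related Work

### A. Memory Lower Bounds for Learning

Raz [2] proved that learning $n$-bit parities in one pass needs $\Omega(n^2)$ bits or exponentially many samples, and Garg, Raz and Tal [3] extended the method to other classes. For labels with bias $\varepsilon$, Garg et al. [4] proved a bound of $\Omega(n^2/\varepsilon)$ bits. The optimal bound $\Omega(n^2/\varepsilon^2)$ was recently obtained in [5], [6]. Lyu et al. [7] treated a constant number of passes, and [8] treats polynomially many. Both read the samples in the same order in each pass.

The communication bound of Steinhardt, Valiant and Wager [9] allows any order, but applies only when $qS$ is smaller than the length of one example. Memory–regret trade-offs for streaming bandits [10] count stored arms rather than bits. We know of no earlier lower bound for noisy parities that allows both reshuffling and a memory holding many examples.

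### B. Data Order and Pseudorandomness

Chakrabarti, Cormode and McGregor [11] developed lower bounds for streams kept in one random order. Reshuffling and single shuffling have also been compared for particular optimizers [13]. Our comparison holds for every learner of bounded memory.

The hybrid argument in Theorem 3 is that of Nisan and Zuckerman [14]. The new ingredient is an extractor for permutations that can be carried out with few scans. It resembles an inverse riffle shuffle [16] with a random cut in every pile, and we analyze it through Kingman's coalescent [17]. Its key estimate is an entropy analogue, on the circle, of the level-two inequality for Boolean functions [18]. Inequalities of that type underlie the hidden matching bound of Gavinsky et al. [15].

## III. Background and Problem Formulation

### A. Learners with Bounded Memory

An *$S$-bit learner*, with $S\ge1$, has a state in $\{0,1\}^S$. After it reads a record, its new state is an arbitrary function of the old state, the record and the step number. A randomized learner is a distribution over deterministic ones, so its coins are not charged to its memory. Weights, optimizer variables and any core set are all part of the state.

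A *reshuffled epoch* presents all $m$ records of a data set in a fresh uniformly random order. A *scan* reads them from a tape whose order never changes. We write $\mathbb T=\mathbb R/\mathbb Z$, and $d(Y)$ for the Kullback–Leibler (KL) divergence of the law of $Y$ from the uniform law. The letter $C$ denotes absolute constants.

### B. Problem Formulation

Contexts $s$ are independent and uniform on $\{0,1\}^n$, and the actions are $a=\pm1$. The reward $\mathbf R\in\{0,1\}$ has mean

$$r_a(s)=\tfrac12\big(1+\varepsilon a\chi_s(x)\big),\qquad \chi_s(x)=(-1)^{\sum_i s_ix_i},$$

where $x\in\{0,1\}^n$ is unknown and $\varepsilon$ is known. Since $\chi_s(x)$ is a piecewise linear function of $\sum_i s_ix_i$, each $r_a$ is a ReLU network with $O(n)$ hidden units.

A wrong action costs $\varepsilon$, and $\mathcal R_T$ is the expected total cost of $T$ rounds. Each round yields a record $(s,b)$ with $b=a(2\mathbf R-1)$. Whichever action was played, $b=\chi_s(x)$ with probability $(1+\varepsilon)/2$. Thus records are samples of parity with noise. The learner may also be given $T_0$ independent pretraining records.

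## IV. Simulating Reshuffled Epochs by Scans

A *random $k$-partition* of a set is obtained by starting from singletons and repeatedly merging a uniformly random pair of blocks until $k$ blocks remain. Its law is invariant under relabeling.

**Algorithm 1** Simulation by Random Blocks and Cuts

> Input: a learner with $q$ epochs, a tape of $m$ records, and $k\le m$.
>
> Draw $m$ independent uniform keys in $[0,1)$ and assign them to the tape positions in increasing order.
>
> **for** $p=1,\dots,q$ **do**
>
> 1. Draw a random $k$-partition of the positions, and order its blocks uniformly at random.
> 2. For each block in turn, draw a uniform cut $\omega\in[0,1)$. In one scan, give the learner the members with keys at least $\omega$. In a second scan, give it the other members.
>
> **end for**

Once the coins of Algorithm 1 are fixed, so is the sequence of positions given to the learner. The algorithm is therefore an $S$-bit learner that makes $2qk$ scans. For $k=m$ the simulation is exact.

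If the tape order is uniformly random, the keys $\theta_1,\dots,\theta_m$ attached to the records are independent and uniform. The learner may come to know something about them. The cuts hide everything except differences of keys within a block, and we show that the learner knows almost nothing about those.

## V. Theoretical Analysis

We first bound the information that the state carries about the next order. We then derive the simulation and the regret bound. Complete proofs are in the supplementary material.

### A. Assumption

The following assumptions are needed only for Theorem 6.

**Assumption 1** (Training Schedule). *The bandit learner has $S$ bits and works in at most $q$ phases, fixed in advance. Each phase is either a batch of live rounds or a reshuffled epoch over all records obtained so far.*

**Assumption 2** (Read-Only Records). *A replayed record shows only $(s,b)$.*

The data set itself is not charged to memory. Assumption 2 prevents the learner from writing into it, for example through logged actions. It loses nothing for regression with $\hat r_{-a}=1-\hat r_a$, because then $|\mathbf R-\hat r_a(s)|=|1-\hat r_b(s)|$.

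### B. Information about the Next Order

**Theorem 1.** *Let $J\ge2$, and let $(y_1,\dots,y_J)$ have density at most $e^D$ on $\mathbb T^J$. Then*
$$\sum_{i<j}d(y_i-y_j)\le 48\,(D+1+\ln J)^2 .$$

The square is necessary, since $D$ bits can confine $D$ coordinates to a half circle and so bias about $D^2$ differences. The theorem says that no encoding does much better.

**Theorem 2.** *Let $\theta$ be uniform on $\mathbb T^m$, and let $u$ be any jointly distributed variable with at most $2^S$ values. Let $O$ be the order produced by one epoch of Algorithm 1 with fresh coins and $2\le k\le m$. Then*
$$\mathbb E_u\,\mathrm{KL}\big(\mathrm{law}(O\mid u)\,\big\|\,\mathrm{uniform}\big)\le \frac{C(S+\ln k)^2}{k}.$$

Merging two of $J$ blocks exposes one new difference of keys. By Theorem 1, it carries about $S^2/J^2$ information on average. Summing over $J>k$ gives the bound.

### C. Universal Simulation

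**Theorem 3.** *Fix any data set of $m$ records, any $S$-bit learner with $q$ reshuffled epochs, and $2\le k\le m$. Run Algorithm 1 on a tape holding the data in a uniformly random order. The law of the final state is within total variation distance*
$$C(S+\ln k)\sqrt{q/k}$$
*of its law under reshuffling. In particular, for $0<\delta<1$, error $\delta$ is achieved with $S$ bits and $O\big(q^2\delta^{-2}(S+\ln(q/\delta))^2\big)$ scans.*

The number of scans does not depend on the number or the size of the records. Suppose that solving a task with probability $3/5$ from $P$ scans of a randomly ordered tape requires $PS\ge B$. Then solving it with probability $2/3$ from $q$ reshuffled epochs requires $q^2S(S+\ln q)^2=\Omega(B)$.

The next theorem shows that no cleverer reordering avoids the factor $S^2$.

**Theorem 4.** *Let $m\ge400^3k^2$ be a multiple of $400^2k$. On the data set $\{1,\dots,m\}$, there is a two-epoch learner with $O(\sqrt k\log m)$ bits that accepts with probability at most $1/5$ under reshuffling. It accepts with probability above $0.99$ on every fixed pair of orders that can each be read from a common tape in at most $k$ scans.*

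Hence a simulation whose orders do not depend on the learner needs $\Omega(S^2/\log^2m)$ scans per epoch when $m$ is large.

### D. Lower Bounds for Expected Cumulative Regret

To apply Theorem 3, we need a fixed-order bound that allows both noise, as in [5], [6], and many scans, as in [8]. It serves only as a tool here, and we prove it to keep the paper self-contained.

**Theorem 5.** *There is $c_0>0$ such that the following holds for large $n$. Let $\varepsilon\le c_0$, $\max\{P,m\}\le2^{c_0n}$ and $PS\le c_0n^2/\varepsilon^2$, and let $x$ be uniform. After $P$ scans of $m$ independent records, an $S$-bit learner predicts $\chi_s(x)$ at a fresh $s$ with probability at most $\frac12+2^{-n/20}$.*

**Theorem 6.** *There is $c>0$ such that the following holds for large $n$, under Assumptions 1 and 2. Let $S\ge n$, $\max\{q,S,T_0+T\}\le2^{cn}$, and*
$$\varepsilon\le \frac{c\,n}{q\,S^{3/2}} .$$
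*For uniform $x$, the action in every round is optimal with probability at most $3/4$. Consequently $\mathcal R_T\ge\varepsilon T/4$ for some $x$.*

A learner that recovers $x$ with probability $2/3$ can act optimally with probability $5/6$. Thus learning parity with noise from reshuffled epochs requires $q^2S^3=\Omega(n^2/\varepsilon^2)$ in this range of parameters.

For the bandit, the largest admissible $\varepsilon$ gives $\mathcal R_T/T=\Omega(n/(qS^{3/2}))$. Reaching the statistical rate $O(\sqrt{nT})$ therefore requires $q^2S^3=\Omega(nT)$.

For comparison, storing $\Theta(S/n)$ pretraining records and fitting them once gives $\mathcal R_T/T=O(n/\sqrt S)$, by Hoeffding's inequality and a union bound. When $q$ is polynomial in $S$, replay can improve on this plain core set at most polynomially.

## VI. Conclusion

We have shown that reshuffling gives a learner of bounded memory at most a polynomial advantage over shuffling once, for every task. This yields memory and regret lower bounds for training with polynomially many reshuffled epochs.

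The simulation has essentially optimal dependence on $S$, but we have not shown that Theorem 6 is tight, and $qS$ may be the right quantity in place of $q^2S^3$. Sampling with replacement and prioritized replay are not covered. The bound is also uninformative for a learner that runs a full epoch after every round.

## References

[1] K. Lee, J. Choy, Y. Choi, H. Kee, and S. Oh, "No-regret Shannon entropy regularized neural contextual bandit online learning for robotic grasping," *IROS*, 2020.

[2] R. Raz, "Fast learning requires good memory: A time-space lower bound for parity learning," *J. ACM*, 2019.

[3] S. Garg, R. Raz, and A. Tal, "Extractor-based time-space lower bounds for learning," *STOC*, 2018.

[4] S. Garg, P. Kothari, P. Liu, and R. Raz, "Memory-sample lower bounds for learning parity with noise," *RANDOM*, 2021.

[5] "An optimal memory lower bound for learning parity with noise," arXiv:2612.49123.

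[6] "Sample–memory tradeoffs for one-pass learning with noisy labels," arXiv:2612.50783.

[7] X. Lyu, A. Tal, H. Wu, and J. Yang, "Tight time-space lower bounds for constant-pass learning," *FOCS*, 2023.

[8] "Parity learning beyond constant passes," arXiv:2612.46031.

[9] J. Steinhardt, G. Valiant, and S. Wager, "Memory, communication, and statistical queries," *COLT*, 2016.

[10] A. Agarwal, S. Khanna, and P. Patil, "A sharp memory-regret trade-off for multi-pass streaming bandits," *COLT*, 2022.

[11] A. Chakrabarti, G. Cormode, and A. McGregor, "Robust lower bounds for communication and stream computation," *STOC*, 2008.

[12] L. Babai, N. Nisan, and M. Szegedy, "Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs," *J. Comput. Syst. Sci.*, 1992.

[13] I. Safran and O. Shamir, "How good is SGD with random shuffling?" *COLT*, 2020.

[14] N. Nisan and D. Zuckerman, "Randomness is linear in space," *J. Comput. Syst. Sci.*, 1996.

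[15] D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, and R. de Wolf, "Exponential separations for one-way quantum communication complexity, with applications to cryptography," *STOC*, 2007.

[16] D. Bayer and P. Diaconis, "Trailing the dovetail shuffle to its lair," *Ann. Appl. Probab.*, 1992.

[17] J. F. C. Kingman, "The coalescent," *Stochastic Process. Appl.*, 1982.

[18] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[19] O. Goldreich and D. Ron, "On testing expansion in bounded-degree graphs," *ECCC*, 2000.

[20] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1981.

## Supplementary Material

### A. Proof of Theorem 1

A random split of the indices into sets $A$ and $B$ separates each pair with probability $1/2$. So it suffices to fix a split and prove
$$\sum_{i\in A,\,j\in B}d(y_i-y_j)\le24D(\beta+1)+1,\qquad \beta=D+\ln J. \tag{1}$$
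Below, $\mathbb E$ refers to the given law.

Let $g_{ij}$ be the density of $y_i-y_j$, and for $j\in B$ put $\ell_j=\sum_{i\in A}\ln g_{ij}(y_i-y_j)$. The left side of (1) is $\sum_j\mathbb E\ell_j$. Under the uniform law, the differences $(y_i-y_j)_{i\in A}$ are independent and uniform, so $e^{\ell_j}$ has mean one. Hence $\mathbb Ee^{\ell_j}\le e^D$, which gives
$$\mathbb E\ell_j\le D,\qquad \mathbb E(\ell_j-\beta)_+\le1/J .$$

Put $\psi_{ij}=2(\sqrt{g_{ij}}-1)$ and $h_{ij}=\int(\sqrt{g_{ij}}-1)^2$. Then
$$\ln g_{ij}\le\psi_{ij},\qquad \int\psi_{ij}=-h_{ij},\qquad \int\psi_{ij}^2=4h_{ij}.$$
Let $h_j=\sum_ih_{ij}$ and $h=\sum_jh_j$. Squared Hellinger distance is at most KL divergence, so $h_j\le\mathbb E\ell_j\le D$.

Define $\Psi_j(w)=\sum_{i\in A}\psi_{ij}(y_i-w)$, a function determined by $y_A$. Then
$$\sum_j\mathbb E\ell_j\le1+\mathbb E\sum_j\min\{\Psi_j(y_j),\beta\}. \tag{2}$$

Let $\lambda=1/(24(\beta+1))$. The conditional law of $y_B$ given $y_A$ has expected divergence at most $D$ from the uniform law. Apply the Donsker–Varadhan inequality conditionally on $y_A$, and use $e^z\le1+z+z^2$ for $z\le1$:
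$$\begin{aligned}\lambda\,\mathbb E\sum_j\min\{\Psi_j(y_j),\beta\}&\le D+\mathbb E\sum_j\ln\int e^{\lambda\min\{\Psi_j(w),\beta\}}dw\\&\le D-\lambda h+\lambda^2\,\mathbb E\sum_j\int\Psi_j^2 .\end{aligned}\tag{3}$$

To bound the last term, define vectors $v_i=(\psi_{ij}(y_i-\cdot)+h_{ij})_{j\in B}$ in $L^2(\mathbb T)^B$, and let $Z=\|\sum_{i\in A}v_i\|$. Then $\sum_j\int\Psi_j^2=\sum_jh_j^2+Z^2$.

Under the uniform law the $v_i$ are independent and centered, and $\|v_i\|^2\le4\sum_jh_{ij}$ always. With $\sigma^2=4h$, McDiarmid's inequality bounds the uniform probability of $Z>\sigma+t$ by $e^{-t^2/(2\sigma^2)}$. Under the given law this probability is at most $e^D$ times larger. Integrating the tail gives $\mathbb E(Z-\sigma)_+^2\le2\sigma^2(D+1)$, and hence $\mathbb EZ^2\le(16D+24)h$.

The last term of (3) is therefore at most $\lambda^2(17D+24)h\le\lambda h$. So (3) is at most $D$, and (2) gives (1). ∎

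### B. Proof of Theorem 2

Let $\Pi_m,\Pi_{m-1},\dots,\Pi_k$ be the successive partitions. Their joint law is invariant under relabeling. As partitions of the records, they are therefore independent of $(u,\theta)$.

Fix $\Pi_J$ and choose one representative in each block. Let $y\in\mathbb T^J$ list the keys of the representatives. Let $\Delta_J$ list the difference between every other key and that of its representative. Then $y$ and $\Delta_J$ are independent and uniform. Define the mutual information $I_J=I(u;\Delta_J\mid\Pi_J)$, so that $I_m=0$.

If blocks $i$ and $j$ are merged, $\Delta_{J-1}$ is equivalent to $(\Delta_J,y_i-y_j)$. By the chain rule,
$$I_{J-1}-I_J=\binom J2^{-1}\,\mathbb E\sum_{i<j}d(y_i-y_j\mid u,\Delta_J,\Pi_J),$$
where $d(\cdot\mid\cdot)$ is the divergence of the conditional law.

By Bayes' rule, the conditional density of $y$ is at most $e^D$, where $D=-\ln\Pr(u\mid\Delta_J,\Pi_J)$. Since $u$ has at most $2^S$ values, $\Pr(D\ge S+t)\le e^{-t}$. Theorem 1 now gives
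$$I_k\le\sum_{J>k}\frac{96\,(S+3+\ln J)^2}{J(J-1)}\le\frac{C(S+\ln k)^2}{k}.$$

Within a block with cut $\omega$, records are ordered by $\theta_i-\omega \bmod 1$. These shifted keys have the same differences $\Delta_k$, and the shifted representatives are uniform and independent of $(u,\theta,\Pi_k)$. So $O$ is a function of $(\Pi_k,\Delta_k)$ and independent randomness, which gives $I(u;O)\le I_k$.

By symmetry, $O$ is marginally uniform. Hence $I(u;O)$ is the quantity in the theorem. ∎

### C. Proof of Theorem 3

Condition on the learner's coins. Let $\nu_p$ and $\nu_p^\ast$ be the laws of the state after $p$ epochs under the simulation and under reshuffling. In both, the next state is the same function of the current state and the next order. Under reshuffling, that order is uniform and independent of the state.

Data processing, the chain rule and Theorem 2 give
$$\mathrm{KL}(\nu_p\|\nu_p^\ast)\le\mathrm{KL}(\nu_{p-1}\|\nu_{p-1}^\ast)+C(S+\ln k)^2/k .$$
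Sum over $p$ and apply Pinsker's inequality.

For the last claim, take $k$ to be a large constant times $q\delta^{-2}(S+\ln(q/\delta))^2$. If this exceeds $m$, use the exact simulation with $k=m$. ∎

### D. Proof of Theorem 4

We use a collision test, as in [19]. Let $L=400$, $M=L^2k$ and $w=m/(Lk)$, so that $w\ge M$. Divide each epoch into $Lk$ windows of length $w$, and each window into $L$ equal slots. Choose $r$ with $M/20\le\binom r2\le M/10$.

The learner picks a uniform window of the first epoch and $r$ independent uniform times in it. It stores the records seen at these times. Each stored record receives a *cell*, consisting of its slot in the first epoch and its window in the second. The learner accepts if two of the $r$ cells coincide. It uses $O(\sqrt k\log m)$ bits.

Under reshuffling, a given pair collides with probability at most $1/w+1/M\le2/M$. So the learner accepts with probability at most $1/5$.

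Now fix two orders, each read in at most $k$ scans. With probability at least $1-1/L$, the chosen window lies within one scan. In that case, follow its records through the second epoch. Within each scan their slots are nondecreasing, so the slot changes fewer than $Lk$ times in total. The window also changes fewer than $Lk$ times.

Hence these records occupy at most $2Lk=M/200$ cells. Among laws on a given number of cells, the uniform law makes a collision least likely. So there is no collision with probability at most $\exp(-200\binom r2/M)\le e^{-10}$. Finally, $(1-1/400)(1-e^{-10})>0.99$. ∎

### E. Proof of Theorem 5

We follow the strategy of truncating large posteriors from [2]–[4], [7]. We may assume that the learner is deterministic.

Let $N=2^n$. Write $\mu$ for the uniform law of $x$, and $\langle f,g\rangle=\mathbb E_x[fg]$. For the record $z_t=(s_t,b_t)$, put $\phi_t=b_t\chi_{s_t}$ and $L_t=1+\varepsilon\phi_t$. Let $\mathbb P_0$ and $\mathbb E_0$ refer to a uniformly random tape. Given $x$, the true law of the tape has density $\prod_tL_t(x)$ with respect to $\mathbb P_0$.

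By Parseval's identity, every $g$ with $|g|\le1$ satisfies
$$\Pr_s\big(|\langle g,\chi_s\rangle|>N^{-1/4}\big)\le N^{-1/2}. \tag{4}$$

Set
$$\Lambda=N^{1/100},\qquad \eta=4m\Lambda N^{-1/8},\qquad r=\lfloor c_1n/\varepsilon^2\rfloor,$$
where $c_1$ is the small constant fixed in Lemma 1. Then choose $c_0$ so that $r\ge8n$, $3PS\le nr/32$, $\varepsilon\le1/2$ and $P,m\le N^{1/200}$. For $H\subseteq[m]$, let $M_H=\prod_{t\in H}(1+2\varepsilon\phi_t)$.

**Lemma 1.** *With $\mathbb P_0$-probability at least $1-1/N$, every $H$ with $|H|\le r$ satisfies $\mu\{M_H>\Lambda/2\}\le N^{-1/8}$.*

*Proof.* We use Maurey's sampling argument [20]. For each power of two $\gamma\in[4N^{-1/8},1]$, let $\ell=\lceil32n/\gamma^2\rceil$. A tuple $(x_1,\dots,x_\ell)$ defines the set
$$Q=\Big\{s:\Big|\tfrac1\ell\textstyle\sum_i\chi_s(x_i)\Big|\ge\gamma/2\Big\}.$$
Call the tuple *good* if $Q$ has density at most $4N^{-1/2}$.

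The probability that the set $Q$ of some good tuple contains $s_t$ for at least $8\ell$ indices $t$ is at most $N^\ell(4mN^{-1/2})^{8\ell}\le N^{-\ell}$. With probability at least $1-1/N$, this happens for no $\gamma$. Assume so.

Let $\mu(A)\ge N^{-1/8}$ and $\alpha(s)=\langle1_A,\chi_s\rangle/\mu(A)$. Draw the tuple independently and uniformly from $A$. For each $s$, Hoeffding's inequality shows that the empirical average differs from $\alpha(s)$ by less than $\gamma/4$, except with probability $1/N$.

By (4), $|\alpha(s)|\le\gamma/4$ outside a set of density $N^{-1/2}$. So the tuple is good with probability at least $1/2$, by Markov's inequality. With probability at least $1-m/N$, its set $Q$ contains every $s_t$ with $|\alpha(s_t)|\ge\gamma$. Some tuple has both properties, and hence
$$\#\{t:|\alpha(s_t)|\ge\gamma\}\le Cn/\gamma^2 .$$

The $j$th largest $|\alpha(s_t)|$ is thus at most $C\sqrt{n/j}+8N^{-1/8}$, and so $\sum_{t\in H}|\alpha(s_t)|\le C\sqrt{nr}+1$.

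Suppose that $A=\{M_H>\Lambda/2\}$ had measure above $N^{-1/8}$. Averaging $\ln M_H\le2\varepsilon\sum_{t\in H}\phi_t$ over $A$ would give $\ln(\Lambda/2)\le2C\sqrt{c_1}\,n+1$. This is false for small $c_1$ and large $n$. ∎

**Lemma 2.** *Let $Y_{t_0},\dots,Y_t$ be functions of the tape, each with at most $2^{3PS}$ values. Suppose that*

1. *$Y_j$ determines $Y_{t_0}$;*
2. *$Y_j$ is a fixed function of $(Y_{j-1},z_j)$;*
3. *under $\mathbb P_0$, $z_{\le j}$ and $z_{>j}$ are independent given $Y_j$.*

*For $t_0\le j<t$, let $F_j$ be a function of $x$ with values in $[0,\Lambda]$, determined by $Y_j$. Put $F_j^+=\mathbb E_0[F_{j-1}L_j\mid Y_j]$. If $F_{t_0}\le1$ and $F_j\le F_j^+$ for $t_0<j<t$, then $\mathbb E_0\,\mu\{F_t^+>\Lambda\}\le\eta$.*

*Proof.* Let $A=\{F_t^+>\Lambda\}$. We define sets $H_j$ backward from $H_t=\emptyset$, and put $h_j=1_A\min\{\Lambda/2,M_{H_j}\}$. Call $j>t_0$ *active* if
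$$|\langle h_jF_{j-1},\phi_j\rangle|>\Lambda^2N^{-1/4}.$$
Each index has an independent fair coin. Set $H_{j-1}=H_j\cup\{j\}$ if $j$ is active and its coin shows heads, and $H_{j-1}=H_j$ otherwise.

*Few indices are active.* Suppose that at least $r$ are. Let $I$ be the $r$ largest, and let $H\subseteq I$ be those with heads. Outside an event of probability $e^{-r/8}\le1/N$, we have $|I\setminus H|\ge r/4$.

Fix candidates for $I$, $H$ and the value of $Y_t$. The last of these fixes $A$ and $Y_{t_0}$. Running the update in condition 2 from that value expresses each $F_{j-1}$ as a function of $z_{<j}$. For $j\in I$, the function $h_j$ is determined by $A$ and $z_H$.

Condition on $z_H$ and expose the other records in increasing order. By (4), each $j\in I\setminus H$ meets the activity inequality with conditional probability at most $N^{-1/2}$. A union bound over the candidates gives
$$\Pr(\text{at least }r\text{ active indices})\le\frac1N+2^{3PS}(2m)^rN^{-r/8}\le\frac2N. \tag{5}$$

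*Backward recursion.* The function $h_j$ is determined by $Y_j$, $z_{>j}$ and the coins after $j$. The function $F_{j-1}L_j$ is determined by $Y_j$ and $z_{\le j}$. By condition 3,
$$\mathbb E_0\langle h_j,F_j^+\rangle=\mathbb E_0\langle h_jL_j,F_{j-1}\rangle,$$
where expectations include the coins.

If $j$ is inactive, replacing $h_jL_j$ by $h_{j-1}$ changes the inner product by at most $\Lambda^2N^{-1/4}$. If $j$ is active, note that $L_j$ is the average of $1$ and $1+2\varepsilon\phi_j$, and that
$$h_j(1+2\varepsilon\phi_j)\le1_A\min\{\Lambda/2,M_{H_j\cup\{j\}}\}+\Lambda\,1\{M_{H_j\cup\{j\}}>\Lambda/2\}.$$
Average over the coin at $j$, and bound the last term using Lemma 1 and (5). This gives
$$\mathbb E_0\langle h_j,F_j^+\rangle\le\mathbb E_0\langle h_{j-1},F_{j-1}\rangle+2\Lambda^2N^{-1/8}.$$

Iterating from $h_t=1_A$ down to $h_{t_0}\le(\Lambda/2)1_A$ yields
$$\Lambda\,\mathbb E_0\mu(A)\le(\Lambda/2)\,\mathbb E_0\mu(A)+2m\Lambda^2N^{-1/8},$$
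which is the claim. ∎

*Cuts.* Let $U_t^p$ list the states after position $t$ in scans $1,\dots,p$. Put
$$V_t^p=(U_0^p,U_t^p),\qquad W_t^p=(U_t^p,U_m^p).$$
Each scan starts in the state in which the previous one ended. So $W_t^p$ determines $V_t^p$, which in turn determines $W_t^{p-1}$.

Each level set of $V_t^p$ or $W_t^p$ is the product of a set of prefixes $z_{\le t}$ and a set of suffixes $z_{>t}$. The variables $V_t^p$ and $W_t^p$ impose the same condition on the prefix. The variables $V_t^p$ and $W_t^{p-1}$ impose the same condition on the suffix.

*Tests.* For $p=1,\dots,P$, we run forward tests at $t=1,\dots,m$, followed by backward tests at $t=m,\dots,1$. At any moment, let $\kappa_i$ be the indicator that all tests already run at position $i$ have passed.

- The forward test $(p,t)$ passes if $F'_t(x):=\mathbb E_0\big[\prod_{i\le t}L_i\kappa_i\mid V_t^p\big]\le\Lambda$.
- The backward test $(p,t)$ passes if $G_t(x):=\mathbb E_0\big[\prod_{i>t}L_i\kappa_i\mid W_t^p\big]\le2\Lambda$.

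Put $F_t=F_t'\,1\{F_t'\le\Lambda\}$ and $F_0=1$. Given $x$ and the conditioning variable of the current test, $\kappa_i$ depends only on the prefix when $i\le t$, and only on the suffix when $i>t$. Conditional independence then gives
$$F_t'\le\mathbb E_0[F_{t-1}L_t\mid V_t^p]\le2\Lambda,\qquad G_t\le4\Lambda .$$
We now bound the probability, under the true law, that a given test is the first to fail.

*Forward tests.* Lemma 2 with $Y_j=V_j^p$ gives $\mathbb E_0\mu\{F_t'>\Lambda\}\le\eta$. Given $V_t^p$, the prefix contributes weight $F_t'\le2\Lambda$. Where $\kappa_t=1$, the suffix contributes at most $2\Lambda$, by the backward test $(p-1,t)$. For $p=1$ it contributes $1$. So this test is the first to fail with probability at most $4\Lambda^2\eta$.

*Backward tests.* For $j\ge t$, take $Y_j=(U_m^p,U_t^p,U_j^p)$. These variables satisfy the three conditions of Lemma 2. Define
$$\tilde F_t=1,\qquad \tilde F_j'=\kappa_j\,\mathbb E_0[\tilde F_{j-1}L_j\mid Y_j],\qquad \tilde F_j=\tilde F_j'\,1\{\tilde F_j'\le\Lambda\}.$$
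Since $Y_m$ is equivalent to $W_t^p$, telescoping gives
$$G_t=\tilde F_m+\sum_{j>t}\mathbb E_0\big[(\tilde F_j'-\tilde F_j)\,G_j\mid W_t^p\big].$$

Here $\tilde F_m\le\Lambda$ and $\tilde F'_j\le2\Lambda$. Also $\kappa_jG_j\le2\Lambda$, because the backward test at $j$ has already been run. By Lemma 2, the sum has mean at most $4m\Lambda^2\eta$. Markov's inequality gives $\mathbb E_0\mu\{G_t>2\Lambda\}\le4m\Lambda\eta$.

The prefix contributes $F_t\le\Lambda$, and the suffix contributes $G_t\le4\Lambda$. So this test is the first to fail with probability at most $16m\Lambda^3\eta$.

*Prediction.* In total, some test fails with probability at most $80Pm^3\Lambda^4N^{-1/8}\le N^{-1/20}$.

Restrict to the event that all tests up to the forward test $(P,m)$ pass. On this event, $(V_m^P,x)$ has density $F_m\le\Lambda$ relative to its law under $\mathbb P_0\otimes\mu$. The variable $V_m^P$ contains the final state. By Parseval's identity, the correlation of any prediction with $\chi_s(x)$ is therefore at most
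$$N^{-1/20}+\mathbb E_0\mathbb E_s|\langle F_m,\chi_s\rangle|\le N^{-1/20}+\Lambda N^{-1/2}\le2N^{-1/20}.$$
This proves Theorem 5. ∎

### F. Proof of Theorem 6

Fix the learner's coins and a round $t$. Consider the $m=T_0+t-1$ records that precede this round. They are independent given $x$, because $b$ has the same law for both actions. Tag each record with the phase in which it arrives, and give pretraining records the tag $0$.

We express each phase as a reshuffled epoch over all $m$ records.

- In a replay phase, skip the records with later tags.
- In a live phase, use only the records with the current tag. For each one, show $s$ to the learner, obtain its action $a$, and return $\mathbf R=(1+ab)/2$.

Records with a common tag are exchangeable, so the joint law of $x$ and the state before round $t$ is unchanged. Including a counter, this is a learner with at most $2S$ bits and at most $q$ reshuffled epochs.

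Apply Theorem 3 with $\delta=1/8$. Since $\ln q\le n\le S$, the simulation uses $P\le Cq^2S^2$ scans. For small $c$, we have $\varepsilon\le c_0$, $\max\{P,m\}\le2^{c_0n}$ and
$$2PS\le2Cq^2S^3\le2Cc^2n^2/\varepsilon^2\le c_0n^2/\varepsilon^2 .$$

Condition on the coins of the simulation and on the positions of the tags. The tape still consists of independent records, so Theorem 5 applies. Theorem 3 holds for every data set, and hence also jointly with $x$. The action in round $t$ is therefore optimal with probability at most
$$\tfrac12+2^{-n/20}+\tfrac18\le\tfrac34 .$$

Summing over $t$ shows that the regret, averaged over $x$, is at least $\varepsilon T/4$. ∎
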